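\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textsc{congest}\xspace}
\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\MWHVC}{\textsc{mwhvc}\xspace}
\newcommand{\Rescale}{\textup{\textsc{Rescale}}\xspace}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator{\deal}{deal}

\title{Distributed Covering by Proportional Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ben-Basat, Even, Kawarabayashi and
Schwartzman on minimum weight vertex cover in hypergraphs of rank $f$ and
maximum degree $\Delta\ge3$. For $\eps\in(0,1]$ and every constant $\gamma>0$,
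a deterministic distributed algorithm finds an $(f+\eps)$-approximation in
\[
O\Bigl(f\log(f/\eps)+\frac{\log\Delta}{\log\log\Delta}
+\min\bigl\{\log\Delta,\ f\log(f/\eps)\,(\log\Delta)^{\gamma}\bigr\}\Bigr)
\]
rounds. As in their paper, the messages fit the \congest model when the integer
weights, the degrees and $\log(1/\eps)$ are polynomial in the number of
vertices.

The proof uses a different algorithm, which has a single update rule. Every
vertex announces the largest power of two by which it can afford to scale the
previous dual increments of its edges, and every edge applies the smallest
factor it hears. There are no levels, no raise and stuck iterations, and no
growth parameter to tune. Feasibility holds by construction, and the round bound
follows from Bernoulli's inequality and one telescoping product.
\end{abstract}

\section{Introduction}

An instance of Minimum Weight Hypergraph Vertex Cover (\MWHVC) consists of a
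hypergraph $G=(V,E)$ on $n$ vertices and weights $w:V\to\{1,\dots,W\}$. One
seeks a lightest set of vertices that meets every edge. We write $f$ for the
largest size of an edge (the rank) and $\Delta$ for the largest degree of a
vertex. The case $f=2$ is weighted vertex cover in graphs. The general case is
weighted set cover with each element in at most $f$ sets.

In the distributed version, every vertex and every edge is a processor, and a
vertex can talk to the edges that contain it. The processors work in synchronous
rounds. The \congest model allows $O(\log n)$ bits per message, and the \local
model allows any number.

\subsection{Related work}

Table~\ref{tbl} lists the earlier bounds that are most relevant here.

\paragraph{Vertex Cover.}
Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} proved that, as a function of
$\Delta$, a constant-factor approximation needs
$\Omega(\log\Delta/\log\log\Delta)$ rounds, even in \local. Bar-Yehuda,
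Censor-Hillel and Schwartzman~\cite{BCS17} attained this bound with ratio
$2+\eps$ for constant $\eps$. The dependence on $\eps$ was improved
in~\cite{BEKS18a} by sorting the vertices into \emph{levels} according to their
remaining weight. Recently, Davies-Peck~\cite{DP26} gave a randomized \local
algorithm with ratio $2+\eps$ that takes $O(\log n/\log^2\log n)$ rounds for
constant $\eps$.

\paragraph{Hypergraph Vertex Cover.}
In the algorithm of Khuller, Vishkin and Young~\cite{KVY94}, each vertex offers
equal shares of its remaining weight to its uncovered edges, and each edge takes
its smallest offer. Their round bound depends on $n$. Even, Ghaffari and
Medina~\cite{EGM18} matched the lower bound for unweighted hypergraphs and
constant $f$ and $\eps$. Ben-Basat, Even, Kawarabayashi and Schwartzman did so
for weighted hypergraphs. In their first algorithm~\cite{BEKS18b}, the dual
increment of an edge is either multiplied by a tuned parameter $\alpha$ (a
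\emph{raise}) or is held back by a \emph{stuck} vertex. Their second
algorithm~\cite{BEKS19} adds levels to this scheme, which reduces the term
$f^2/\eps$ to $f\log(f/\eps)$. It is the closest earlier work, and we know of no
other proof of its bound.

\begin{table}[t]
\centering\small
\begin{tabular}{|clll|}
\hline
weighted & rounds & role of $\alpha\ge2$ & algorithm\\
\hline
yes & $O(f\log(f/\eps)\log n)$ & & \cite{KVY94}\\
no & $O(\eps^{-1}f\log(f\Delta)/\log\log(f\Delta))$ & & \cite{EGM18}\\
yes & $O(\log_\alpha\Delta+\alpha f^2/\eps)$ & set in the algorithm & \cite{BEKS18b}\\
yes & $O(\log_\alpha\Delta+\alpha f\log(f/\eps))$ & set in the algorithm & \cite{BEKS19}\\
yes & $O(\log_\alpha\Delta+\alpha f\log(f/\eps))$ & analysis only & this paper\\
\hline
\end{tabular}
\caption{Deterministic $(f+\eps)$-approximations for \MWHVC, under the
assumptions of Section~\ref{sec:input}.}
\label{tbl}
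\end{table}

\subsection{Our contributions}

We reprove the main result of~\cite{BEKS19}, with a different algorithm and the
same dependence on $f$, $\eps$ and $\Delta$. Theorems~\ref{thm:iterations}
and~\ref{thm:main} below give the bounds of their Theorems~4.8 and~4.9. Their
corollaries follow as well, including the $f$-approximation in $O(f\log n)$
rounds for polynomial weights and degrees. As in~\cite{BEKS19}, the bound on the
message length uses that $W$, $\Delta$ and $\log(1/\eps)$ are polynomial in $n$.

The gain is simplicity. The analysis in~\cite{BEKS19} needs two inductive
invariants that tie the increments and the dual variables to the levels, a bound
on the levels, separate counts of raise and stuck iterations, and three cases
for the choice of $\alpha$. Here feasibility takes one line, and the round bound
rests on one lemma, which treats large and small updates alike. The parameter
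$\alpha$ occurs only in the analysis. A single execution therefore meets the
bound for all $\alpha$ at once, and no node needs a global or local estimate of
$\Delta$. We do not claim a faster running time, and we do not revisit the
application to integer programs in~\cite[Section~5]{BEKS19}.

\subsection{Tools and techniques}

\paragraph{The Primal-Dual schema.}
We use the classical approach of~\cite{BE81,Hoc82} in the relaxed form
of~\cite{KVY94}. Edges accumulate dual values, and every increment is charged in
full to each vertex of the edge. The part of a weight that has not yet been
charged is the \emph{slack} of the vertex, and it must stay nonnegative. A vertex
enters the cover once its slack is at most an $\eps/(f+\eps)$ fraction of its
weight.

\paragraph{The challenge.}
A safe first increment can be smaller than the weight of a vertex by a factor of
$\Delta$, so increments must be able to grow quickly. They must also shrink as
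the slack runs out. In~\cite{BEKS19}, raises do the first job and levels do the
second.

\paragraph{Our algorithm.}
One rule does both jobs. A vertex divides its slack among its uncovered edges
\emph{in proportion to their previous increments}, and each edge takes its
smallest offer. Thus a vertex proposes one multiplier to all of its edges. We
round it down to a power of two to keep the messages short.

Suppose that a vertex has just been charged $x$ times the slack it has left.
Then it can afford the multiplier $1/x$, and its slack has just dropped by the
factor $1+x$. A small multiplier is therefore evidence of progress, and
Bernoulli's inequality gives the rate of exchange between the two. Along the
life of an edge, the multipliers telescope and so do the slack ratios.

Several ingredients are borrowed. The algorithm is that of~\cite{KVY94} with
proportional shares in place of equal ones, and that paper also measures
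progress by the ratios of successive slacks. Updating the previous increment
multiplicatively, the name \emph{deal} for this increment, and the observation
that a deal grows by a factor of $O(\Delta)$ in total come
from~\cite{BEKS18b,BEKS19}. Fixed multiplicative steps in both directions are
used in~\cite{Gha16,EGM18}. Dividing a budget in proportion to the outcome of
the last round is familiar from proportional response dynamics~\cite{WZ07}. The
proofs below invoke no outside result.

\section{Problem Formulation}

Edges are nonempty subsets of $V$. A set $C\subseteq V$ \emph{covers} the edges
that it intersects, and it is a \emph{vertex cover} if it covers all of $E$.
\MWHVC asks for a vertex cover that minimizes $w(C)=\sum_{v\in C}w(v)$.

A \emph{fractional cover} is a function $y:V\to\mathbb R_{\ge0}$ with
$\sum_{v\in e}y(v)\ge1$ for every edge $e$. We write $\opt$ for the minimum of
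$\sum_v w(v)y(v)$ over fractional covers. No vertex cover weighs less than
$\opt$. An \emph{edge packing} is a function $\delta:E\to\mathbb R_{\ge0}$ with
$\sum_{e\ni v}\delta(e)\le w(v)$ for every vertex $v$.

\section{Distributed Approximation Algorithm for MWHVC}

\subsection{Input}\label{sec:input}

Each vertex knows its own weight, the rank $f$, and the parameter
$\eps\in(0,1]$.

\paragraph{Assumptions.}
We take $f\ge2$, since for $f=1$ the non-isolated vertices form the optimal
cover and no communication is needed. As in~\cite{BEKS19}, we take $\Delta\ge3$,
and we assume that $W$ and $\Delta$ are $n^{O(1)}$. For the message length alone,
we also use $\log(1/\eps)\le n^{O(1)}$, as does~\cite[Appendix~B]{BEKS19}.
Smaller values of $\eps$ are handled by Corollary~\ref{cor:f}.

\subsection{Output}

Each vertex decides whether it belongs to the cover $C$.

\subsection{Communication Network}

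The network is the incidence graph of $G$. Its nodes are the vertices and the
edges, and $v$ is linked to $e$ when $v\in e$. Identifiers are not used.

\subsection{Parameters and Variables}

\begin{itemize}
\item The only parameter is the threshold $\beta=\eps/(f+\eps)$.
\item A vertex $v$ holds its slack $r(v)$ and computes a multiplier $m(v)$.
\item An edge $e$ holds $\deal(e)$, the latest increment of its dual value.
\end{itemize}

\subsection{Notation}

The set $E'(v)$ consists of the edges that contain $v$ and are not yet covered
by $C$. A vertex is \emph{active} while $E'(v)\neq\emptyset$, and an edge is
\emph{active} while it is uncovered. A \emph{power of two} is a number $2^k$
with $k\in\mathbb Z$, where $k$ may be negative. Logarithms are binary unless a
base is shown.

\subsection{Algorithm \Rescale}

\begin{enumerate}
\item Start with $C=\emptyset$, with $r(v)=w(v)$ for all $v$, and with
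$\deal(e)=1$ for all $e$. These initial deals are never charged.
\item In each iteration $i=1,2,\dots$, the active vertices and edges do the
following.
\begin{enumerate}
\item\label{step:offer}
Vertex $v$ sends to the edges in $E'(v)$ the largest power of two $m(v)$ such
that
\[
m(v)\cdot\sum_{e\in E'(v)}\deal(e)\le r(v).
\]
\item\label{step:scale}
Edge $e$ sets $\deal(e)\gets\deal(e)\cdot\min_{v\in e}m(v)$ and sends the result
to its vertices.
\item\label{step:pay}
Vertex $v$ sets $r(v)\gets r(v)-\sum_{e\in E'(v)}\deal(e)$. If now
$r(v)\le\beta\,w(v)$, then $v$ joins $C$ and notifies the edges in $E'(v)$.
\item
A notified edge informs each of its vertices $v$, which deletes it from $E'(v)$.
\end{enumerate}
\end{enumerate}

\paragraph{Termination.}
A node halts when it is no longer active. Once all nodes have halted, $C$ is a
vertex cover.

\paragraph{Execution in \congest.}
An iteration takes four rounds. Every number sent is a power of two and is
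encoded by its exponent. Appendix~\ref{app:congest} checks that $O(\log n)$ bits
suffice.

\section{Algorithm Analysis}

Let $m_i(v)$, $\deal_i(e)$ and $r_i(v)$ be the values computed in iteration $i$,
with $\deal_0(e)=1$ and $r_0(v)=w(v)$. ``Active in iteration $i$'' refers to the
start of that iteration, and $E_i(v)$ is the set $E'(v)$ at that time. All
vertices of an active edge are active. An active vertex has not joined $C$, so
\begin{equation}\label{eq:active}
r_{i-1}(v)>\beta\,w(v)\qquad\text{whenever $v$ is active in iteration $i$.}
\end{equation}
In particular, all multipliers and deals are well defined and positive, and
slacks never increase.

\subsection{Feasibility and Approximation Ratio}

\begin{claim}\label{claim:feasible}
If $v$ is active in iteration $i$, then
$\sum_{e\in E_i(v)}\deal_i(e)\le r_{i-1}(v)$. Hence $r_i(v)\ge0$, and
$\deal_i(e)\le w(v)$ for every $e\in E_i(v)$.
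\end{claim}
\begin{proof}
By Steps~\ref{step:scale} and~\ref{step:offer},
$\sum_{e\in E_i(v)}\deal_i(e)\le m_i(v)\sum_{e\in E_i(v)}\deal_{i-1}(e)\le r_{i-1}(v)$.
\end{proof}

\begin{corollary}\label{cor:ratio}
At the end of every iteration, $w(C)\le(f+\eps)\cdot\opt$.
\end{corollary}
\begin{proof}
Let $\delta(e)$ be the sum of the values $\deal_i(e)$, $i\ge1$, computed so far.
By Step~\ref{step:pay}, $\sum_{e\ni v}\delta(e)=w(v)-r(v)$. This is at most
$w(v)$ for every $v$, and at least $(1-\beta)w(v)$ for $v\in C$. Now apply weak
duality (Claim~\ref{claim:duality}).
\end{proof}

\subsection{Communication Rounds Analysis}

\subsubsection{Multipliers and Slack}

A vertex proposes a small multiplier only if its slack has just dropped
substantially.

\begin{lemma}\label{lem:key}
Let $i\ge1$ and let $v$ be active in iteration $i+1$. For every real
$\alpha\ge2$,
\[
m_{i+1}(v)\ \ge\ \alpha\cdot\left(\frac{r_i(v)}{r_{i-1}(v)}\right)^{2\alpha}.
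\]
\end{lemma}
\begin{proof}
Write $r_{i-1}(v)=(1+x)\,r_i(v)$. Since $E_{i+1}(v)\subseteq E_i(v)$,
Step~\ref{step:pay} gives
\[
0<\sum_{e\in E_{i+1}(v)}\deal_i(e)\ \le\ r_{i-1}(v)-r_i(v)\ =\ x\cdot r_i(v).
\]
So in iteration $i+1$ the multiplier $1/x$ satisfies the inequality of
Step~\ref{step:offer}. Rounding it down to a power of two shows that
$m_{i+1}(v)\ge1/(2x)$. By Bernoulli's inequality, $(1+x)^{2\alpha}\ge2\alpha x$,
that is, $1/(2x)\ge\alpha\,(1+x)^{-2\alpha}$.
\end{proof}

\subsubsection{Putting it Together}

\begin{theorem}\label{thm:iterations}
For every real $\alpha\ge2$, Algorithm \Rescale halts after at most
\[
1+\log_\alpha(2\Delta)+2\alpha f\log_\alpha(1/\beta)
\ =\ O\bigl(\log_\alpha\Delta+\alpha f\log(f/\eps)\bigr)
\]
iterations.
\end{theorem}
\begin{proof}
Suppose that an edge $e$ is active in iteration $t+1$. Each ratio
$r_i(v)/r_{i-1}(v)$ is at most $1$, so for $1\le i\le t$ Lemma~\ref{lem:key}
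gives
\[
\frac{\deal_{i+1}(e)}{\deal_i(e)}\ =\ \min_{v\in e}m_{i+1}(v)
\ \ge\ \alpha\prod_{v\in e}\left(\frac{r_i(v)}{r_{i-1}(v)}\right)^{2\alpha}.
\]
Multiply these $t$ inequalities. Both sides telescope, and
by~\eqref{eq:active},
\begin{equation}\label{eq:growth}
\frac{\deal_{t+1}(e)}{\deal_1(e)}
\ \ge\ \alpha^t\prod_{v\in e}\left(\frac{r_t(v)}{w(v)}\right)^{2\alpha}
\ \ge\ \alpha^t\beta^{2\alpha f}.
\end{equation}
Let $u\in e$ have the smallest multiplier in iteration $1$. The initial deals
equal $1$, so $\deal_1(e)=m_1(u)\ge w(u)/(2\Delta)$. By
Claim~\ref{claim:feasible}, $\deal_{t+1}(e)\le w(u)$. Hence
$\alpha^t\beta^{2\alpha f}\le2\Delta$, and taking logarithms gives the stated
bound on $t+1$. The asymptotic form uses $1/\beta=1+f/\eps\le(f/\eps)^2$, which
holds because $f/\eps\ge2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:input}, Algorithm \Rescale is a
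deterministic \congest algorithm that finds a vertex cover of weight at most
$(f+\eps)\cdot\opt$. For every constant $\gamma>0$, its number of rounds is
\[
O\Bigl(f\log(f/\eps)+\frac{\log\Delta}{\log\log\Delta}
+\min\bigl\{\log\Delta,\ f\log(f/\eps)\,(\log\Delta)^{\gamma}\bigr\}\Bigr).
\]
\end{theorem}
\begin{proof}
Corollary~\ref{cor:ratio} bounds the weight, and Appendix~\ref{app:congest}
bounds the message length. Put $L=f\log(f/\eps)$.
Theorem~\ref{thm:iterations} with $\alpha=2$ and with
$\alpha=2(\log\Delta)^\gamma$ bounds the number of rounds of the same execution
by
\[
O(L+\log\Delta)\qquad\text{and by}\qquad
O\Bigl(\frac{\log\Delta}{\gamma\log\log\Delta}+L(\log\Delta)^\gamma\Bigr).
\]
The smaller of the two is within the claimed bound.
\end{proof}

The next corollary uses the integrality argument of~\cite{KVY94}.

\begin{corollary}\label{cor:f}
Given a number $N$ with $nW<N\le n^{O(1)}$, Algorithm \Rescale with parameter
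$1/N$ finds an $f$-approximate vertex cover in $O(f\log n)$ \congest rounds. For
every $\eps<1/N$, this run is also an $(f+\eps)$-approximation within the round
bound of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
An optimal vertex cover $C^*$ has $w(C^*)<N$, so
$w(C)\le(f+1/N)\,w(C^*)<f\,w(C^*)+1$. The weights are integers, so
$w(C)\le f\,w(C^*)$. The number of rounds is
$O(\log\Delta+f\log(fN))=O(f\log n)$. The last statement holds because the bound
of Theorem~\ref{thm:main} grows as $\eps$ decreases.
\end{proof}

\begin{corollary}
If $f\log(f/\eps)=O((\log\Delta)^c)$ for a constant $c<1$, then Algorithm
\Rescale takes $O(\log\Delta/\log\log\Delta)$ rounds.
\end{corollary}
\begin{proof}
Take $\gamma=(1-c)/2$ in Theorem~\ref{thm:main}.
\end{proof}

This range contains those of~\cite[Corollaries~4.11 and~4.12]{BEKS19}. For
constant $f$ and $\eps$, the bound matches the lower bound of~\cite{KMW16}.

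\begin{thebibliography}{BEKS18b}

\bibitem[BCS17]{BCS17}
R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman.
A distributed $(2+\eps)$-approximation for vertex cover in
$O(\log\Delta/\eps\log\log\Delta)$ rounds.
\emph{J. ACM}, 64(3):23:1--23:11, 2017.

\bibitem[BE81]{BE81}
R.~Bar-Yehuda and S.~Even.
A linear-time approximation algorithm for the weighted vertex cover problem.
\emph{J. Algorithms}, 2(2):198--203, 1981.

\bibitem[BEKS18a]{BEKS18a}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
A deterministic distributed $2$-approximation for weighted vertex cover in
$O(\log n\log\Delta/\log^2\log\Delta)$ rounds.
In \emph{SIROCCO}, 2018. arXiv:1804.01308.

\bibitem[BEKS18b]{BEKS18b}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
Optimal distributed weighted set cover approximation.
arXiv:1808.05809, 2018.

\bibitem[BEKS19]{BEKS19}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
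Optimal distributed covering algorithms.
In \emph{DISC}, 2019, and \emph{Distributed Computing}, 36(1):45--55, 2023.
Statement numbers refer to arXiv:1902.09377.

\bibitem[DP26]{DP26}
P.~Davies-Peck.
Distributed approximate maximum matching and minimum vertex cover via
generalized graph decomposition. arXiv:2605.13264, 2026.

\bibitem[EGM18]{EGM18}
G.~Even, M.~Ghaffari, and M.~Medina.
Distributed set cover approximation: Primal-dual with optimal locality.
In \emph{DISC}, pages 22:1--22:14, 2018.

\bibitem[Gha16]{Gha16}
M.~Ghaffari.
An improved distributed algorithm for maximal independent set.
In \emph{SODA}, pages 270--277, 2016.

\bibitem[Hoc82]{Hoc82}
D.~S. Hochbaum.
Approximation algorithms for the set covering and vertex cover problems.
\emph{SIAM J. Comput.}, 11(3):555--556, 1982.

\bibitem[KMW16]{KMW16}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
Local computation: Lower and upper bounds.
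\emph{J. ACM}, 63(2):17:1--17:44, 2016.

\bibitem[KVY94]{KVY94}
S.~Khuller, U.~Vishkin, and N.~E. Young.
A primal-dual parallel approximation technique applied to weighted set and
vertex covers. \emph{J. Algorithms}, 17(2):280--289, 1994.

\bibitem[WZ07]{WZ07}
F.~Wu and L.~Zhang.
Proportional response dynamics leads to market equilibrium.
In \emph{STOC}, pages 354--363, 2007.

\end{thebibliography}

\appendix

\section{Primal-Dual Approach}

The following fact is standard (see~\cite{KVY94}).

\begin{claim}\label{claim:duality}
Let $\delta$ be an edge packing such that
$\sum_{e\ni v}\delta(e)\ge(1-\beta)w(v)$ for all $v\in C$. Then
$w(C)\le(f+\eps)\cdot\opt$.
\end{claim}
\begin{proof}
For an optimal fractional cover $y$,
\[
(1-\beta)\,w(C)\le\sum_{v\in C}\sum_{e\ni v}\delta(e)
\le f\sum_{e}\delta(e)
\le f\sum_{e}\delta(e)\sum_{v\in e}y(v)
\le f\sum_v y(v)\,w(v)=f\cdot\opt .
\]
Divide by $1-\beta=f/(f+\eps)$.
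\end{proof}

\section{Adaptation to the CONGEST model}\label{app:congest}

We bound the exponents of the powers of two that are sent. Every deal is at most
$W$ by Claim~\ref{claim:feasible}. It is at least $\beta^{4f}/(2\Delta)$,
by~\eqref{eq:growth} with $\alpha=2$ and $\deal_1(e)\ge1/(2\Delta)$. The initial
deals also lie in this range. In Step~\ref{step:offer}, the slack lies in
$[\beta,W]$ by~\eqref{eq:active}, and the sum has between $1$ and $\Delta$ terms.
So every multiplier lies between $\beta/(2\Delta W)$ and
$2\Delta W\beta^{-4f}$. All exponents therefore have absolute value at most
\[
\log(2\Delta W)+4f\log(1/\beta).
\]
This is $n^{O(1)}$ by $f\le n$ and the assumptions of Section~\ref{sec:input}, so
an exponent fits in $O(\log n)$ bits. The remaining messages are notifications
of constant length.

\end{document}
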